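# The Optimal Trade-off Between Running Time and Approximation for Monotone k-Submodular Maximization with a Fixed Size Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—For selecting and labeling $b$ out of $n$ elements so as to maximize a monotone $k$-submodular function, the greedy algorithm and the evolutionary algorithm MOMS both guarantee the ratio $1/2$. We determine what additional running time can achieve. For every fixed $b$ and all integers $1\le p,q<b$, the best ratio that a randomized algorithm can guarantee with $O(n^pk^q)$ function evaluations is exactly**

$$\min\Big\{1-\frac{b-p}{b}\Big(\frac{b-p}{b-p+1}\Big)^{b-p},\ \ \frac{b+q-1}{2b}\Big\}.$$

**One parameter-free, comparison-based anytime algorithm attains all these ratios. In particular, for fixed $b$ and $k$, it reaches $1-1/e$ in time linear in $n$, whereas for $b,k\ge2$ MOMS can need more than $n^{0.26b+1}$ iterations. For large $b$, we also obtain the ratio $1-1/e-\epsilon$ deterministically, at $O(1/\epsilon^2)$ times the cost of the greedy algorithm plus a term that is exponential in $b$ but independent of $n$.**

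***Index Terms*—Submodular optimization, anytime algorithms, query complexity, multi-objective evolutionary algorithms, theoretical analysis.**

## I. Introduction

Many selection tasks require choosing a few items from a large collection and giving each chosen item one of $k$ labels. Examples are choosing users and topics in a social network, and choosing locations and types of sensors. Ohsaka and Yoshida [12] modeled these tasks as maximizing a monotone $k$-submodular function with at most $b$ of the $n$ items selected. They proved that the greedy algorithm obtains the ratio $\frac12$ with $O(kbn)$ evaluations.

The known limits on this ratio come from the unconstrained problem, where $b=n$. Iwata et al. [8] gave a $\frac{k}{2k-1}$-approximation for it and proved an exponential query bound above $\frac{k+1}{2k}$. Chen [3] recently showed that $\frac{k}{2k-1}$ is the exact threshold. For this reason $\frac12$ is called asymptotically tight. The same ratio has now been reached for non-monotone functions under a size constraint [4].

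Qian et al. [13] sought better solutions by spending more time. Their multi-objective evolutionary algorithm MOMS matches the ratio $\frac12$ and outperforms the greedy algorithm on constructed instances. In their experiments it keeps improving as it runs. Those experiments have $b\le10$ and $k\le 9$, with $n$ up to tens of thousands. The unconstrained lower bounds are exponential only in $b$, so they say little about this regime. Two questions remain. How fast can the guaranteed quality grow with the running time, and does MOMS achieve that rate?

We answer both questions for every fixed budget. For integers $p,q\in\{1,\ldots,b\}$, define

$$A_b(p)=1-\frac{b-p}{b}\Big(\frac{b-p}{b-p+1}\Big)^{b-p},\qquad B_b(q)=\begin{cases}\frac{b+q-1}{2b},&q<b,\\ 1,&q=b,\end{cases}$$

where $0^0=1$, and let $\rho_b(p,q)=\min\{A_b(p),B_b(q)\}$. The main results are as follows.

- For fixed $b$, the best ratio that can be guaranteed with $O(n^pk^q)$ evaluations is exactly $\rho_b(p,q)$. One anytime algorithm attains it for all $p$ and $q$ (Theorems 1 and 2, and Corollary 1). Under the randomized Strong Exponential Time Hypothesis, the exponents cannot be improved even when a short program for the objective is given (Theorem 3).

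- For fixed $b$, $k\ge2$ and $q<b$, MOMS can need $\Omega(n^{q+1})$ iterations to exceed $B_b(q)+\epsilon$ (Theorem 4). For $b=10$, it can thus need $\Omega(n^4)$ iterations to reach $0.61$, although $0.65$ is attainable with $O(n)$ evaluations.

- When $b$ grows, the logarithm of the time needed for any fixed ratio in $(\frac12,1)$ is determined within a factor of two, up to an additive $O(b+\ln(kn))$ (Corollary 2). It is determined asymptotically when $k$ is large but subpolynomial in $n/b$, and $\ln n=o(b\ln k)$.

- For $b$ at least a constant times $1/\epsilon^2$, a deterministic algorithm obtains $1-\frac1e-\epsilon$ with $O(kbn/\epsilon^2)+(k/\epsilon)^{O(b)}$ evaluations (Theorem 5).

The closest earlier result is due to Nemhauser and Wolsey [10]. For ordinary submodular functions ($k=1$), they proved that $A_b(p)$ is the best ratio with $O(n^p)$ evaluations. It is attained by enumerating $p-1$ elements and then continuing greedily. With labels, enumerating $p-1$ labeled elements guarantees only $B_b(p)$, and ties the exponent of $n$ to that of $k$. The difficulty is that a greedy step may occupy an optimal element with a wrong label. We show that this damage can be repaired without any further search over the elements, and with exactly as many guessed labels as the lower bound demands. Thus the two exponents can be optimal at the same time.

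Section II states the problem and Section III presents the method. Sections IV and V give the general guarantee and the hard instances. Section VI treats growing budgets, and Section VII concludes.

## II. Monotone k-Submodular Function Maximization under a Size Constraint

Let $V$ be a set of $n$ elements and let $[k]=\{1,\ldots,k\}$. A *solution* is a vector $\boldsymbol x\in\{0,1,\ldots,k\}^V$, where $x_v=0$ means that $v$ is unused. We identify $\boldsymbol x$ with its set of *pairs* $\{(v,x_v)\mid x_v>0\}$. Its set of used elements is $supp(\boldsymbol x)$, and its size is $|\boldsymbol x|=|supp(\boldsymbol x)|$.

We write $\boldsymbol x\sqsubseteq\boldsymbol y$ for inclusion of the sets of pairs. For solutions with disjoint supports, $\boldsymbol x+\boldsymbol y$ is their union. The *gain* of a pair $(v,i)$ with $v\notin supp(\boldsymbol x)$ is $\Delta_{v,i}f(\boldsymbol x)=f(\boldsymbol x+(v,i))-f(\boldsymbol x)$.

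By the characterization of Ward and Živný [15], the following definition is equivalent to the usual one.

**Definition 1** (Monotone $k$-Submodular). *A function $f$ is monotone $k$-submodular if for all $\boldsymbol x\sqsubseteq\boldsymbol y$, $v\notin supp(\boldsymbol y)$ and $i\in[k]$,*

$$\Delta_{v,i}f(\boldsymbol x)\ge\Delta_{v,i}f(\boldsymbol y)\ge0 .$$

For solutions with disjoint supports, this implies

$$f(\boldsymbol x+\boldsymbol y)-f(\boldsymbol x)\le\sum\nolimits_{(v,i)\in\boldsymbol y}\Delta_{v,i}f(\boldsymbol x).\tag{1}$$

**Definition 2** (The Problem). *Given a monotone $k$-submodular function $f$ with $f(\mathbf 0)=0$ and a budget $b\in[n]$, maximize $f(\boldsymbol x)$ subject to $|\boldsymbol x|\le b$.*

The optimal value is denoted by $OPT$. By monotonicity, some optimal solution has size exactly $b$.

Except in Theorem 3, running time means the number of evaluations of $f$. Infeasible solutions may be evaluated too. An algorithm *guarantees* the ratio $\alpha$ if on every instance, with probability at least $\frac23$, it returns a feasible solution of value at least $\alpha\cdot OPT$.

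For an unused element $v$, let $g_v(\boldsymbol x)=\max_i\Delta_{v,i}f(\boldsymbol x)$, and let $i_v(\boldsymbol x)$ be a label attaining this maximum. A *greedy step* adds $(v,i_v(\boldsymbol x))$ for an element with the largest $g_v(\boldsymbol x)$. All ties are broken by a fixed rule.

## III. The Repairing Greedy Method

The Repairing Greedy method (RG) builds a solution in three phases, as shown in Algorithm 1. The *seeding* phase adds random pairs. The *sampling* phase picks a random element among the $m$ best, as in the random greedy algorithm of Buchbinder et al. [1]. The last phase is greedy.

Some sampling steps use a random label instead of the best one. Such a step bets that the chosen element belongs to the optimal solution, and tries to guess its label there. The counter $m$ is the number of optimal pairs still missing if all bets so far were right.

**Algorithm 1** Repairing Greedy (RG)

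**Input:** a monotone $k$-submodular function $f$ and a budget $b\in[n]$
**Output:** a solution of size $b$
**Process:**

```
 1: Draw σ, τ, h independently and uniformly from {0,...,b}.
 2: Draw a subset J of [b] of size h uniformly at random.
 3: Let x = 0 and m = b.
 4: for t = 1,...,b do
 5:   if t ≤ σ then                                      (seeding)
 6:     Draw an unused v and a label i uniformly; let m = m − 1.
 7:   else if t ≤ τ then                                 (sampling)
 8:     Let R be the m unused elements with the largest g_v(x)
        (all unused elements, if there are fewer than m).
 9:     Draw v uniformly from R.
10:     if t ∈ J then draw i uniformly from [k]; let m = m − 1.
11:     else let i = i_v(x).
12:   else                                               (greedy)
13:     Let v be unused with the largest g_v(x), and i = i_v(x).
14:   Let x = x + (v,i).
15: return x
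```

The anytime algorithm repeats RG independently and keeps the best output. Each run uses at most $kbn$ evaluations and only compares their results. The method does not need to know $p$, $q$ or the available time. It can also be added to MOMS by offering one output of RG to the population in each iteration. The guarantees below do not depend on the population.

## IV. Theoretical Analysis: General Cases

Theorem 1 bounds the probability that one run of RG reaches each level of quality.

**Theorem 1.** *Let $1\le p\le q\le b$ be integers, and let*

$$N=(b+1)^3\,2^b\,(en/b)^{p-1}k^{q-1}.$$

*The output $\boldsymbol x$ of RG satisfies $f(\boldsymbol x)\ge\rho_b(p,q)\cdot OPT$ with probability at least $b^{-b}/N$. For every $\epsilon\in(0,\frac12]$, it satisfies $f(\boldsymbol x)\ge(\rho_b(p,q)-\epsilon)\cdot OPT$ with probability at least $\epsilon/N$.*

The proof compares RG with a process that knows an optimal solution. That process can lose value by spending its budget on non-optimal elements, or by mislabeling optimal ones. Lemma 2 will show that no mixture of these losses is worse than both extremes.

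We first analyze the greedy phase, using the exchange argument of [12].

**Lemma 1.** *Let $\boldsymbol x$ and $\boldsymbol o$ have disjoint supports, with $|\boldsymbol o|=w\ge2$, and let $D=f(\boldsymbol x+\boldsymbol o)-f(\boldsymbol x)$. For $0\le s\le w$, performing $w-s$ greedy steps from $\boldsymbol x$ increases $f$ by at least $(1-\chi(s))D$, where*

$$\chi(s)=\frac12+\frac{s(s-1)}{2w(w-1)}.$$

*Proof.* Since $\chi(0)=\chi(1)$ and $f$ is monotone, we may assume $s\ge1$. Let $\boldsymbol x_j$ be the solution after $j$ steps, let $\gamma_j$ be the gain of step $j$, and let $S_j=\gamma_1+\cdots+\gamma_j$.

Put $\boldsymbol o_0=\boldsymbol o$. Obtain $\boldsymbol o_j$ from $\boldsymbol o_{j-1}$ by deleting the pair on the element chosen in step $j$, or an arbitrary pair if there is no such pair. The deleted pair was available in step $j$, so its gain at $\boldsymbol x_{j-1}$ is at most $\gamma_j$. By Definition 1,

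$$f(\boldsymbol x_j+\boldsymbol o_j)\ge f(\boldsymbol x_{j-1}+\boldsymbol o_j)\ge f(\boldsymbol x_{j-1}+\boldsymbol o_{j-1})-\gamma_j .$$

Hence $f(\boldsymbol x_j+\boldsymbol o_j)-f(\boldsymbol x_j)\ge D-2S_j$. By Eq. (1), $\gamma_{j+1}\ge(D-2S_j)/(w-j)$, and so

$$D-2S_{j+1}\le\Big(1-\frac2{w-j}\Big)(D-2S_j).$$

For $j<w-s$ these factors are nonnegative. Multiplying them gives

$$D-2S_{w-s}\le D\prod_{l=s+1}^{w}\Big(1-\frac2l\Big)=D\,\frac{s(s-1)}{w(w-1)},$$

which is the claim. □

**Lemma 2.** *For $\lambda>0$, $w\ge2$ and $s\in\{0,\ldots,w\}$, we have $\lambda^s\chi(s)\le\max\{\frac12,\lambda^w\}$.*

*Proof.* Let $W=w(w-1)$. The ratio of consecutive terms is

$$\frac{\lambda^{s+1}\chi(s+1)}{\lambda^s\chi(s)}=\lambda\Big(1+\frac{2s}{W+s(s-1)}\Big).$$

The inequality $\frac{s}{W+s(s-1)}\le\frac{s+1}{W+s(s+1)}$ is equivalent to $s(s+1)\le W$, which holds for $s\le w-1$. The ratios are therefore nondecreasing, and the sequence is largest at $s=0$ or at $s=w$. □

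*Proof of Theorem 1.* We may assume $OPT=1$. Fix an optimal solution $\boldsymbol z$ of size $b$. Put

$$M=b-p+1,\qquad w=b-q+1,\qquad\lambda=1-1/M .$$

Then $w\le M$ and $1-A_b(p)=M\lambda^M/b$. Also, $1-B_b(q)$ equals $w/(2b)$ if $w\ge2$, and $0$ if $w=1$.

*The guided process.* The process maintains solutions $\boldsymbol x$ and $\boldsymbol o$ with disjoint supports. Initially $\boldsymbol x=\mathbf 0$ and $\boldsymbol o=\boldsymbol z$, and we write $m=|\boldsymbol o|$. It makes $b$ steps in total.

1. Each of the first $p-1$ steps moves a uniformly random pair from $\boldsymbol o$ to $\boldsymbol x$.
2. Then, while $m>w$ and steps remain, it draws $v$ uniformly from the set $R$ of line 8. If $v\in supp(\boldsymbol o)$, it moves $(v,z_v)$ from $\boldsymbol o$ to $\boldsymbol x$. We call this a *repair step*. Otherwise it adds $(v,i_v(\boldsymbol x))$ to $\boldsymbol x$, and we call this a *free step*.
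3. All remaining steps are greedy.

Let $G=1-f(\boldsymbol x)\ge0$ be the current gap, and let $G^*$ be its final value. We claim that

$$\mathbb E[G^*]\le1-\rho_b(p,q).\tag{2}$$

*The first two phases.* Throughout these phases $\boldsymbol z\sqsubseteq\boldsymbol x+\boldsymbol o$. By Eq. (1), the gains of the pairs of $\boldsymbol o$ sum to at least $G$. A step of phase 1 therefore has expected gain at least $G/m$.

The same holds in phase 2. Indeed, the sets $R\setminus supp(\boldsymbol o)$ and $supp(\boldsymbol o)\setminus R$ have equal size. For $v$ in the first and $v'$ in the second,

$$g_v(\boldsymbol x)\ge g_{v'}(\boldsymbol x)\ge\Delta_{v',z_{v'}}f(\boldsymbol x).$$

So the gains of the $m$ equally likely moves also sum to at least $G$. Each step of these phases thus multiplies $G$ by at most $1-1/m$ in conditional expectation.

Let $s$ be the number of free steps so far, and put

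$$Y=\frac{G}{m\lambda^s}.$$

If $M=1$, phase 2 is empty, so the denominator is always positive. A seeding or repair step multiplies the denominator by $1-1/m$. A free step multiplies it by $\lambda\ge1-1/m$, because $m\le M$ in phase 2. Thus $Y$ is a supermartingale starting at $1/b$.

From now on, $G,m,s,Y$ denote the values at the end of phase 2. Since there are at most $b$ steps, $\mathbb E[Y]\le1/b$.

*The last phase.* So far, $(b-m)+s$ steps have been made. There are three cases.

- No step remains. Then $m=s\le M$. Since $s\lambda^s$ is nondecreasing on $\{0,\ldots,M\}$, we get $G^*=Ys\lambda^s\le YM\lambda^M$.
- Steps remain and $w=1$. Then $m=1$ and $s=0$. The last greedy step gains at least $G$, so $G^*=0$.
- Steps remain and $w\ge2$. Then $m=w$, and there are $w-s$ greedy steps. Lemma 1 applies with $D\ge G$. Together with Lemma 2 and $w\lambda^w\le M\lambda^M$, it gives
$$G^*\le\chi(s)G=Yw\lambda^s\chi(s)\le Y\max\{w/2,\,M\lambda^M\}.$$

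In every case $G^*\le Yb\,(1-\rho_b(p,q))$. Taking expectations proves Eq. (2).

*From the guided process to RG.* Consider any sequence of $b$ pairs that the guided process can produce. Let $\sigma=p-1$, let $\tau$ be the number of steps in phases 1 and 2, and let $J$ be the set of repair steps. Note that $|J|\le q-p$.

RG draws this schedule with probability at least $(b+1)^{-3}2^{-b}$. Given the schedule, compare the probabilities with which RG and the guided process follow the sequence. The two counters $m$ agree along it. The seeding steps contribute the ratio

$$\binom b{p-1}\Big/\Big(\binom n{p-1}k^{p-1}\Big)\ge(ekn/b)^{-(p-1)}.$$

Each repair step contributes $1/k$, and every other step contributes $1$. So every sequence is at least $1/N$ times as likely under RG as under the guided process.

By Eq. (2), some guided sequence has $G^*\le1-\rho_b(p,q)$. Its guided probability is at least $b^{-b}$, which proves the first assertion. By Markov's inequality, the guided process has $G^*\le1-\rho_b(p,q)+\epsilon$ with probability at least $\epsilon/(1-\rho_b(p,q)+\epsilon)$. This is at least $\epsilon$, because $\rho_b(p,q)\ge\frac12$. The second assertion follows. □

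## V. Theoretical Analysis: Special Cases

We now give two families of instances that match Theorem 1. Both hide an optimal solution $\boldsymbol z$, following the approach of [8], [10]. Let $a(\boldsymbol x)$ be the number of pairs shared by $\boldsymbol x$ and $\boldsymbol z$, and write $(y)_+=\max\{y,0\}$.

### A. Hidden Labels

**Example 1.** *Let $1\le q<b$. Fix $U\subseteq V$ with $|U|=b$, and let $\boldsymbol z$ have support $U$ and independent uniform labels. With $t=|supp(\boldsymbol x)\cap U|$ and $a=a(\boldsymbol x)$, put*

$$f_{\boldsymbol z}(\boldsymbol x)=t-\psi(t)+\psi(a),\qquad\psi(t)=\sum_{j=0}^{t-1}\frac{(j-q+1)_+}{b-q}.$$

*Let $f_0(\boldsymbol x)=t-\psi(t)$. Call $\boldsymbol x$ revealing if $a>q$.*

**Lemma 3.** *In Example 1, $f_{\boldsymbol z}$ is monotone $k$-submodular and $OPT=b$. Every non-revealing $\boldsymbol x$ satisfies $f_{\boldsymbol z}(\boldsymbol x)=f_0(\boldsymbol x)\le bB_b(q)$.*

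*Proof.* Pairs outside $U$ have gain $0$. A pair on $U$ can be added only when $t\le b-1$. Its gain is

$$1-\frac{(t-q+1)_+}{b-q}\quad\text{if it is not in }\boldsymbol z,\qquad 1-\frac{\min\{t-a,\,(t-q+1)_+\}}{b-q}\quad\text{if it is in }\boldsymbol z .$$

Both expressions are nonnegative. Neither $t$ nor $t-a$ decreases when $\boldsymbol x$ is extended, so Definition 1 holds. We have $f_{\boldsymbol z}(\boldsymbol x)\le t\le b=f_{\boldsymbol z}(\boldsymbol z)$. Finally, $\psi(a)=0$ for $a\le q$, and $t-\psi(t)\le b-\psi(b)=(b+q-1)/2$. □

### B. Hidden Elements

The next family is a labeled version of the construction in [10].

**Example 2.** *Let $1\le p<b$ and $\lambda=\frac{b-p}{b-p+1}$. Let $\boldsymbol z$ be a uniformly random solution of size $b$. Define*

$$r(t)=\begin{cases}b-t,&0\le t\le p,\\ (b-p)\lambda^{t-p},&p\le t\le b,\\ \lambda^{b-p}\,(2b-p-t)_+,&t\ge b.\end{cases}$$

*With $a=a(\boldsymbol x)$ and $c=|\boldsymbol x|-a$, put*

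$$f_{\boldsymbol z}(\boldsymbol x)=\begin{cases}b-r(a+c),&a\le p,\\ b-\frac{b-a}{b-p}\,r(p+c),&a\ge p.\end{cases}$$

*Let $f_0(\boldsymbol x)=b-r(|\boldsymbol x|)$. Call $\boldsymbol x$ revealing if $a>p$ and $|\boldsymbol x|<3b$.*

**Lemma 4.** *In Example 2, $f_{\boldsymbol z}$ is monotone $k$-submodular and $OPT=b$. Every non-revealing $\boldsymbol x$ satisfies $f_{\boldsymbol z}(\boldsymbol x)=f_0(\boldsymbol x)$. This value is at most $bA_b(p)$ if $|\boldsymbol x|\le b$.*

*Proof.* Let $d(t)=r(t)-r(t+1)$. It equals $1$ for $t<p$, and $r(t+1)/(b-p)$ for $p-1\le t<b$. It equals $r(b)/(b-p)$ for $b\le t<2b-p$, and $0$ afterwards. So $d$ is nonnegative and nonincreasing, and

$$d(t)\ge r(t+1)/(b-p)\qquad\text{for all }t\ge p-1.\tag{3}$$

A pair outside $\boldsymbol z$ has gain $d(a+c)$ if $a\le p$, and $\frac{b-a}{b-p}d(p+c)$ if $a\ge p$. A pair of $\boldsymbol z$ has gain $d(a+c)$ if $a<p$, and $r(p+c)/(b-p)$ if $a\ge p$. These gains are nonnegative and nonincreasing in both $a$ and $c$. For a pair of $\boldsymbol z$, the passage from $a=p-1$ to $a=p$ uses Eq. (3). Hence Definition 1 holds.

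We have $f_{\boldsymbol z}\le b=f_{\boldsymbol z}(\boldsymbol z)$. If $a\le p$, then $f_{\boldsymbol z}(\boldsymbol x)=f_0(\boldsymbol x)$ by definition. If $|\boldsymbol x|\ge3b$, then $c\ge2b$ and both functions equal $b$. For $|\boldsymbol x|\le b$, we have $f_0(\boldsymbol x)\le b-r(b)=bA_b(p)$. □

### C. Optimality

**Theorem 2.** *Consider any randomized algorithm that makes at most $T$ evaluations and returns a feasible solution. On Example 1, its ratio exceeds $B_b(q)$ with probability at most*

$$(T+1)\,2^b\,k^{-(q+1)}.$$

*On Example 2, its ratio exceeds $A_b(p)$ with probability at most*

$$(T+1)\,8^b\,(kn/b)^{-(p+1)}.$$

*Both probabilities are over $\boldsymbol z$ and the algorithm's random choices.*

*Proof.* By the union bound, a fixed solution is revealing with probability at most $\binom b{q+1}k^{-(q+1)}$ in Example 1. In Example 2, this probability is at most $\binom{3b}{p+1}(b/(kn))^{p+1}$.

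Fix the random bits and run the algorithm on $f_0$. Its queries and its output form at most $T+1$ solutions that do not depend on $\boldsymbol z$. If none of them is revealing, the run on $f_{\boldsymbol z}$ is identical, and Lemma 3 or Lemma 4 bounds its ratio. A union bound over these solutions completes the proof. □

**Corollary 1.** *Fix $b$ and real numbers $p,q\in[1,b]$. The largest ratio that an algorithm can guarantee for all $n$ and $k$ with $O(n^pk^q)$ evaluations is exactly $\rho_b(\lfloor p\rfloor,\lfloor q\rfloor)$. Repeating RG attains it.*

*Proof.* Since $(1-1/M)^M\le\frac12$, we have $A_b(j)\ge B_b(j)$ for $j<b$, and both equal $1$ at $j=b$. Also, $A_b$ is nondecreasing. So $\rho_b(p,q)=\rho_b(q,q)$ for integers $p\ge q$, and Theorem 1 covers all cases. It shows that $O(n^{\lfloor p\rfloor-1}k^{\lfloor q\rfloor-1})$ runs, each of cost $O(kn)$, suffice.

Conversely, if $q<b$, apply Theorem 2 to Example 1 with parameter $\lfloor q\rfloor$, $n=b$ and $k\to\infty$. If $p<b$, apply it to Example 2 with parameter $\lfloor p\rfloor$, $k=1$ and $n\to\infty$. In both cases the probability of exceeding the corresponding ratio tends to $0$. □

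The lower bounds do not depend on hiding the description of $f$. Call an instance *$\Lambda$-succinct* if $f$ is given by a program of length at most $\Lambda$ that evaluates any solution $\boldsymbol x$, written as a list of pairs, in time $\Lambda(|\boldsymbol x|+1)$. The next proof uses the idea of Dobzinski and Vondrák [5] of encoding the hidden solution by an error-correcting code.

**Theorem 3.** *Assume the randomized Strong Exponential Time Hypothesis [7], and fix integers $1\le p,q<b$ and $\delta>0$. On $\Lambda$-succinct instances, no randomized algorithm can, with probability at least $\frac23$,*

- *exceed the ratio $B_b(q)$ for $n=b$ in computation time $k^{q+1-\delta}\Lambda^{O(1)}$, or*
- *exceed the ratio $A_b(p)$ for $k=1$ in computation time $n^{p+1-\delta}\Lambda^{O(1)}$.*

*Proof.* The hypothesis implies that, for every $\delta'>0$, satisfiability of a circuit $C$ with $\nu$ inputs cannot be decided in randomized time $2^{(1-\delta')\nu}|C|^{O(1)}$. Isolation [14] produces polynomially many restrictions of $C$ on the same inputs. If $C$ is satisfiable, then with high probability one of them has exactly one satisfying assignment. It therefore suffices to find the satisfying assignment when it is unique.

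Let $d=q$ in the first case and $d=p$ in the second. After adding a constant number of inputs that are forced to zero, we have $\nu=(d+1)l$ with $2^l\ge b$. View an assignment as a polynomial of degree at most $d$ over the field $\mathbb F$ with $2^l$ elements. Let $P$ be the satisfying assignment, and fix distinct $\xi_1,\ldots,\xi_b\in\mathbb F$.

Put $\boldsymbol z=\{(j,P(\xi_j))\mid j\in[b]\}$. In Example 1, read $\boldsymbol z$ as a labeling of $V=[b]$ with $k=2^l$. In Example 2, read it as a subset of $V=[b]\times\mathbb F$ with $k=1$.

Given $\boldsymbol x$ with $|\boldsymbol x|<3b$, interpolate every $d+1$ of its members that have distinct first coordinates, and test each resulting polynomial with $C$. This finds $P$ exactly when $\boldsymbol x$ is revealing, and then $f_{\boldsymbol z}(\boldsymbol x)$ can be computed. For every other solution, $f_{\boldsymbol z}(\boldsymbol x)=f_0(\boldsymbol x)$. So the instance is $|C|^{O(1)}$-succinct, and its program can be written without knowing $P$.

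A solution that exceeds the stated ratio is revealing and yields $P$. Either algorithm would thus find $P$ in time $2^{(1-\delta/(d+1))\nu}|C|^{O(1)}$, a contradiction. □

### D. Comparison with MOMS

MOMS [13] maximizes $f$ and minimizes the size simultaneously. Its population starts as $\{\mathbf 0\}$. A solution offered to the population is rejected if it has size at least $2b$ or is strictly dominated by a member. Otherwise it replaces all members that it weakly dominates.

Each iteration selects a uniformly random member, changes each of its positions with probability $1/n$, and offers the result. An accepted offspring of size $j<b$ is then extended to size $b$ by a local search. Each step samples $\big\lceil\frac{n-|\boldsymbol x|}{b-|\boldsymbol x|}\ln(2(b-j))\big\rceil$ unused elements with replacement and adds the best pair on them. Larger offspring are reduced to size $b$ by deletions. All intermediate solutions are offered as well.

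The next theorem shows that MOMS can pay a factor of $n$ for each label for which RG pays a factor of $k$.

**Example 3.** *Let $k\ge2$ and $\epsilon>0$. In Example 1, give every element of $U$ the label $2$ in $\boldsymbol z$, and put*

$$f(\boldsymbol x)=f_{\boldsymbol z}(\boldsymbol x)+\epsilon\,|\{v\in U\mid x_v=1\}|.$$

**Theorem 4.** *Fix $k\ge2$, $1\le q<b$ and $\epsilon>0$, and let $n\to\infty$. On Example 3, after $o(n^{q+1})$ iterations, the ratio of MOMS is at most $B_b(q)+\epsilon$ with probability $1-o(1)$.*

*Proof.* The function $f$ is monotone $k$-submodular and $OPT\ge b$. Every non-revealing solution has value at most $b(B_b(q)+\epsilon)$. We show that, with probability $1-o(1)$, no revealing solution is offered.

Call a solution *plain* if all its labels on $U$ equal $1$. Call it *pure* if, in addition, its support lies in $U$. A pure solution of size $t$ has value $F(t)=t-\psi(t)+\epsilon t$, which is strictly increasing in $t$.

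A non-revealing solution that uses $t$ elements of $U$ has value at most $F(t)$, with equality only if it is plain. Hence it never strictly dominates a pure solution. Unless it is pure, it is strictly dominated by every pure solution of size $t$.

At a plain solution, label $1$ is the strictly best label on each unused element of $U$, because $\psi(1)=0$. Its gain is positive, whereas pairs outside $U$ have gain $0$. In particular, the local search turns plain solutions into plain solutions.

With probability $1-O(n^{-1/2})$, no mutation changes a position in $U$ during the first $\lceil\sqrt n\rceil$ iterations. Condition on this event. All solutions offered in these iterations are then plain.

The population contains $\mathbf 0$ and has at most $2b$ members. So each of these iterations starts the local search from $\mathbf 0$ with probability at least $1/(8b)$. As long as the constructed solution is pure, a sample misses the unused part of $U$ with probability at most $1/(2b)$. This search therefore produces pure solutions of all sizes $1,\ldots,b$ with probability at least $\frac12$. Consequently, after $\lceil\sqrt n\rceil$ iterations, with probability $1-o(1)$, the population consists of one pure solution of each size $0,\ldots,b$.

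From then on, a non-revealing solution is accepted only if it is pure. The population keeps this form until a mutation creates a revealing solution. Such a mutation must change at least $q+1$ positions of $U$, which has probability at most $\binom b{q+1}n^{-(q+1)}$ per iteration. The union bound finishes the proof. □

For $b\ge2$, the choice $q=\lceil(1-2/e)b\rceil$ gives $q<b$ and $B_b(q)<1-1/e$. Thus, for fixed $b,k\ge2$ and large $n$, MOMS can need more than $n^{0.26b+1}$ iterations to reach $1-1/e$. In contrast, Theorem 1 with $p=1$ and $q=b$ gives the ratio $1-(1-1/b)^b>1-1/e$ with $O(n)$ evaluations.

## VI. Running Time for Growing Budgets

### A. The Cost of a Given Ratio

Let $T^*(\alpha)$ be the least number of evaluations with which the ratio $\alpha$ can be guaranteed, for given $n$, $k$ and $b$.

**Corollary 2.** *Fix $\alpha\in(\frac12,1)$, and put $\beta_1=(1-e(1-\alpha))_+$ and $\beta_2=2\alpha-1$. Up to additive terms $O(b+\ln(kn))$,*

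$$\max\Big\{\beta_1b\ln\frac{kn}b,\ \beta_2b\ln k\Big\}\ \le\ \ln(1+T^*(\alpha))\ \le\ \beta_1b\ln\frac nb+\beta_2b\ln k .$$

*Proof.* From $(M-1)/e\le M(1-1/M)^M\le M/e$, we get

$$1-\frac{b-p+1}{eb}\le A_b(p)\le1-\frac{b-p}{eb}.$$

For the upper bound, take $p=\min\{b,\lceil\beta_1b\rceil+2\}$, $q=\min\{b,\lceil\beta_2b\rceil+2\}$ and $\epsilon=\min\{\frac1{3b},1-\alpha\}$. Then $p\le q$ and $\rho_b(p,q)-\epsilon\ge\alpha$. By Theorem 1, $\lceil2N/\epsilon\rceil$ runs of RG suffice.

For the lower bound, apply Theorem 2 with $p=\lceil\beta_1b\rceil-1$ and with $q=\lceil\beta_2b\rceil-1$. These choices give $A_b(p)<\alpha$ and $B_b(q)<\alpha$. If either parameter is below $1$, the corresponding bound is absorbed by the additive term. □

Suppose that $b,k\to\infty$, with $\ln k=o(\ln(n/b))$ and $\ln n=o(b\ln k)$. Then the two bounds agree:

$$\ln T^*(\alpha)=(1+o(1))\cdot\begin{cases}(2\alpha-1)\,b\ln k,&\frac12<\alpha\le1-\frac1e,\\[2pt] (1-e(1-\alpha))\,b\ln(n/b),&1-\frac1e<\alpha<1.\end{cases}$$

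As a function of the logarithm of the running time, the best ratio therefore rises linearly from $\frac12$ to $1-\frac1e$. It then rises linearly again, but far more slowly, to $1$.

There is also a consequence for fixed $k\ge3$. Since $A_b(1)=1-\frac1e+\Omega(1/b)$, Theorem 1 guarantees $1-\frac1e$ with $(2k)^b\,b^{O(1)}n$ evaluations. Chen [3] proved that any constant ratio above $\frac k{2k-1}$ needs $2^{\Omega(b)}$ evaluations on unconstrained instances with $b$ elements. These instances can be padded with elements of zero gain, and $\frac k{2k-1}\le\frac35<1-\frac1e$. So the ratio $1-\frac1e$ can be guaranteed with $n^{O(1)}$ evaluations if and only if $b=O(\log n)$.

### B. Paying for the Labels Only Once

In the bounds above, the exponential cost of the labels multiplies the cost of scanning $V$. For ratios below $1-\frac1e$, the two costs can instead be added.

Algorithm 2 collects a small set $S$ of elements and treats a whole labeling of $S$ as a single choice, which it optimizes exhaustively. Outside $S$, it is greedy for a weighted average of two gains, one with and one without this labeling. The weight of the labeling grows linearly, as in the continuous greedy algorithm [2]. Repeating a greedy algorithm on disjoint sets of elements is an idea used in [6].

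**Algorithm 2** Two-Level Greedy

**Input:** a monotone $k$-submodular function $f$, a budget $b$, and an integer $L\ge3$ with $L^2\le b$
**Output:** a solution of size at most $b$
**Process:**

```
 1: Let S = ∅ and d = ⌊b/L⌋.
 2: repeat L times                                      (one round)
 3:   for each multiple κ of d with 0 ≤ κ ≤ b − d do
 4:     Let x = 0 and u = b − κ. Write y(x) for a maximizer of
        f(x + y) over all y with supp(y) ⊆ S and |y| ≤ κ.
 5:     for t = 1,...,u do
 6:       Among the pairs (v,i) with v ∉ S ∪ supp(x), if any,
          add to x one that maximizes
          (1 − t/u)·Δ_{v,i} f(x) + (t/u)·Δ_{v,i} f(x + y(x)).
 7:     Record x + y(x).
 8:   Add to S all elements chosen in line 6 during this round.
 9: return the best recorded solution
```

**Theorem 5.** *For integers $L\ge3$ and $b\ge L^2$, Algorithm 2 returns a feasible solution of value at least $(1-\frac1e-\frac3L)\cdot OPT$. It uses at most*

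$$4L^2kbn+2L^2(b+1)(2eL^2k)^b$$

*evaluations.*

*Proof.* Every recorded solution has size at most $u+\kappa=b$. Each round tries at most $2L$ values of $\kappa$, so $|S|\le2L^2b$. Computing $\boldsymbol y(\boldsymbol x)$ takes at most $k^b\sum_{j\le b}\binom{2L^2b}{j}\le(2eL^2k)^b$ evaluations. The rest of line 6 takes at most $2kn$. This gives the running time.

*A good round.* Let $\boldsymbol z$ be optimal. For disjoint parts of any solution, the losses caused by deleting one part at a time sum to at most its value, by Definition 1. The $L$ rounds add disjoint sets to $S$. Hence there is a round such that deleting from $\boldsymbol z$ the elements chosen in that round loses at most $OPT/L$. Fix this round, and let $S$ be the set at its start.

After this deletion, repeatedly delete a pair with the smallest loss until the size is at most $b-2d$. This retains at least a fraction $1-2d/b\ge1-2/L$ of the value. Write the result as $\boldsymbol z_{in}+\boldsymbol z_{out}$, where $\boldsymbol z_{in}$ is the part supported in $S$. Its value $W$ is at least $(1-3/L)\,OPT$. No element of $\boldsymbol z_{out}$ lies in $S$ or is chosen in this round.

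Let $\kappa$ be the smallest multiple of $d$ with $\kappa\ge|\boldsymbol z_{in}|$. Then $\kappa\le b-d$, and $u=b-\kappa$ satisfies $u\ge|\boldsymbol z_{out}|$ and $u\ge d\ge L$. We analyze lines 4–7 for this $\kappa$.

*One step.* Let $\boldsymbol x_t$ be the solution after step $t$. Define

$$H(\boldsymbol x)=f(\boldsymbol x+\boldsymbol y(\boldsymbol x)),\qquad\Phi_t=\Big(1-\frac tu\Big)f(\boldsymbol x_t)+\frac tu\,H(\boldsymbol x_t).$$

Consider step $t$. Write $\boldsymbol x=\boldsymbol x_{t-1}$, $\boldsymbol y=\boldsymbol y(\boldsymbol x)$ and $K=H(\boldsymbol x)-f(\boldsymbol x)$. Since $\boldsymbol z_{in}$ is a candidate for $\boldsymbol y$, adding it to $\boldsymbol x$ gains at most $K$. By Definition 1,

$$W\le f(\boldsymbol x+\boldsymbol z_{in}+\boldsymbol z_{out})\le K+f(\boldsymbol x+\boldsymbol z_{out})\le K+f(\boldsymbol x+\boldsymbol y+\boldsymbol z_{out}).$$

Apply Eq. (1) to $\boldsymbol z_{out}$ in each of the last two expressions, and average them with weights $1-t/u$ and $t/u$. Let $\gamma\ge0$ be the maximum in line 6, with $\gamma=0$ if no pair is available. Every pair of $\boldsymbol z_{out}$ is a candidate in line 6, so

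$$W\le K+\Psi+u\gamma,\qquad\text{where }\Psi=\Big(1-\frac tu\Big)f(\boldsymbol x)+\frac tuH(\boldsymbol x)=\Phi_{t-1}+\frac Ku .$$

Since $H(\boldsymbol x_t)\ge f(\boldsymbol x_t+\boldsymbol y)$, we have $\Phi_t\ge\Psi+\gamma$. Therefore

$$u(\Phi_t-\Phi_{t-1})\ge K+u\gamma\ge W-\Psi\ge W-\Phi_t .$$

*All steps.* The last inequality says that $W-\Phi_t\le\frac u{u+1}(W-\Phi_{t-1})$. Since $\Phi_0=0$, the recorded value $\Phi_u=H(\boldsymbol x_u)$ is at least $(1-(1+1/u)^{-u})W$. Finally, $(1+1/u)^{-u}\le(1+1/u)/e\le1/e+1/L$, and

$$\Big(1-\frac1e-\frac1L\Big)\Big(1-\frac3L\Big)\ge1-\frac1e-\frac3L .$$

This proves the theorem. □

## VII. Conclusion

For every fixed size budget, we determined the best approximation ratio for monotone $k$-submodular maximization at every running time of the form $O(n^pk^q)$. Finding the elements and finding their labels impose two separate limits, and one anytime algorithm meets both. MOMS can be far slower, because its mutation pays a factor of $n$ to change one particular label. For large budgets, any ratio below $1-\frac1e$ costs only a constant multiple of the greedy algorithm's time, plus a term independent of $n$.

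The overhead in $b$ is exponential or larger in our bounds, and we have not studied the algorithms empirically. Two questions about growing budgets remain open. For fixed $k$, the exact base of the exponential in $b$ is unknown. When $\ln k$ and $\ln(n/b)$ are comparable and $\alpha>1-\frac1e$, the bounds of Corollary 2 differ by a factor of at most two in the exponent.

## References

[1] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, "Submodular maximization with cardinality constraints," in *Proceedings of SODA*, 2014.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, no. 6, 2011.

[3] S. Chen, "A tight oracle threshold for k-submodular maximization," arXiv:2610.26677, 2026.

[4] S. Chen, S. Chen, S. Gao, Z. Jiang, C. Wang, and W. Yang, "Beyond 1/3-approximation: Random greedy for constrained k-submodular maximization," arXiv:2609.15677, 2026.

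[5] S. Dobzinski and J. Vondrák, "From query complexity to computational complexity," in *Proceedings of STOC*, 2012.

[6] A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar, "Constrained non-monotone submodular maximization: Offline and secretary algorithms," in *Proceedings of WINE*, 2010.

[7] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *Journal of Computer and System Sciences*, vol. 62, no. 2, 2001.

[8] S. Iwata, S. Tanigawa, and Y. Yoshida, "Improved approximation algorithms for k-submodular function maximization," in *Proceedings of SODA*, 2016.

[10] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, vol. 3, no. 3, 1978.

[12] N. Ohsaka and Y. Yoshida, "Monotone k-submodular function maximization with size constraints," in *Advances in Neural Information Processing Systems 28*, 2015.

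[13] C. Qian, J.-C. Shi, K. Tang, and Z.-H. Zhou, "Constrained monotone k-submodular function maximization using multi-objective evolutionary algorithms with theoretical guarantee," *IEEE Transactions on Evolutionary Computation*, vol. 22, no. 4, 2018.

[14] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoretical Computer Science*, vol. 47, 1986.

[15] J. Ward and S. Živný, "Maximizing k-submodular functions and beyond," *ACM Transactions on Algorithms*, vol. 12, no. 4, 2016.
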